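# Beyond Rank: The Optimal Parameter and a Dichotomy for the Bethe and Sinkhorn Permanents

Claude

*Autonomous unpublished manuscript*

## Abstract

Anari, Charikar, Shiragur and Sidford proved that the Bethe and scaled Sinkhorn permanents approximate the permanent of an $N\times N$ matrix of non-negative rank $k$ within a factor $\exp(O(k\log(N/k)))$. We determine how far the rank hypothesis can be weakened. For a non-negative matrix, let $d$ be the largest order of a submatrix that can be permuted and scaled to be strictly diagonally dominant. This parameter is at most the rank, and it can be constant for matrices of full rank. We prove that both approximation ratios are at most $(CN/d)^{d/2}$ for an absolute constant $C$. We also prove that $d$ is, up to a constant factor, the smallest parameter that can replace $k$, among all parameters that do not increase when rows and columns are selected, reordered or repeated.

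For every class of non-negative matrices closed under these operations we obtain a dichotomy. Either both worst-case ratios are $\Theta(N^{r/2})$ for an integer $r$ that we identify, or they are $\Theta(2^{N/2})$ and $e^N$ respectively, as for unrestricted matrices. Finally, for every such class and every $N\ge3$, our lower bound on the logarithm of the worst-case ratio is tight up to a factor $O(\log\log N)$. We construct examples on which this factor is attained.

## 1 Introduction

The Bethe and scaled Sinkhorn permanents are efficiently computable lower bounds on the permanent of a non-negative matrix. On $N\times N$ matrices their approximation ratios are at most $2^{N/2}$ [AR19] and $e^N$ [LSW98], and both bounds are tight. On structured inputs they can be much more accurate.

Motivated by profile maximum likelihood (PML), Anari, Charikar, Shiragur and Sidford [ACSS20] asked whether some structural parameter controls these ratios better than the dimension does. They proved the bound $\exp(O(k\log(N/k)))$ for non-negative rank $k$. They also showed that a block diagonal matrix with $k$ all-ones blocks attains it. A recent theorem of Lavi [Lav26] extends the bound to ordinary rank and shows that this matrix is exactly extremal for scaled Sinkhorn.

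These results settle the dependence on rank, but they do not show that rank is the right parameter. A matrix with entries in $[1,2]$ can have full rank, although its ratios are only polynomial in $N$. Moreover, the block diagonal example gives no lower bound for a family of matrices that does not contain it. We therefore ask: *what is the weakest structural hypothesis under which the bound of [ACSS20] holds, and which worst-case ratios can a structured family have?*

We answer both questions for *hereditary* structure, meaning structure that is preserved when rows and columns are selected, reordered or repeated. Bounds on the non-negative rank, the rank or the number of distinct columns are hereditary. So is the property of having the form $(K(x_i,y_j))_{i,j}$ for a given kernel $K$.

The answer is given by diagonally dominant submatrices. Each such submatrix yields hard instances when its rows and columns are repeated. Conversely, a matrix with no large submatrix of this kind is approximated well. Both bounds have the sharp factor $1/2$ in the exponent, so together they give the order of the worst-case ratio of every fixed hereditary class. In particular, no hereditary class has worst-case Bethe ratio of order $N^{2/3}$, $N\log N$, $e^{\sqrt N}$ or $1.1^N$.

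**Organization of the paper:** Section 2 contains definitions and standard facts, and Section 3 states the results. We prove the upper bound in Section 4 and the lower bound in Section 5. In Section 6 we combine them, construct the $\log\log N$ example and treat several concrete families.

### 1.1 Overview of Techniques

For the lower bound, we repeat the rows and columns of a dominant matrix and write the permanent as the probability that a balls-in-boxes process returns to its starting configuration. Dominance implies that few balls move. We condition on the number of balls that are allowed to move, and apply the scaled Sinkhorn lower bound to those balls only.

For the upper bound, we scale the matrix to be doubly stochastic, expand the permanent along a row or column, and rescale the minors. To bound the cost of rescaling, we construct a dual solution from a polynomial in the bipartite adjacency matrix. After averaging over a suitable set of rows and columns, its second-order terms cancel. What remains at dimension $n$ is about $1/(2n)$ for each singular value close to $1$, plus an error that is summable in $n$.

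It remains to count those singular values. We show that $k$ singular values close to $1$ force a dominant submatrix of order almost $k$, which we find by sampling from the spectral embedding. The required closeness does not depend on $k$.

## 2 Preliminaries

Input matrices are non-negative and logarithms are natural. Asymptotic notation hides absolute constants unless stated otherwise, and we do not optimize them. For an $N\times N$ matrix $A$ and a doubly stochastic matrix $Q$, let
$$U(A,Q)=\sum_{x,y}Q_{xy}\log\frac{A_{xy}}{Q_{xy}},\qquad V(Q)=\sum_{x,y}(1-Q_{xy})\log(1-Q_{xy}).$$

**Definition 2.1.** With maxima taken over doubly stochastic $Q$,
$$\mathrm{bethe}(A)=\max_Q e^{U(A,Q)+V(Q)},\qquad \mathrm{sink}(A)=\max_Q e^{U(A,Q)},\qquad \mathrm{ssink}(A)=e^{-N}\mathrm{sink}(A).$$
These are the Bethe, Sinkhorn and scaled Sinkhorn permanents.

**Lemma 2.2** ([LSW98, Gur11, Von13, AR19]; see also [ACSS20]). *The function $U(A,Q)+V(Q)$ is concave on the doubly stochastic matrices $Q$, and*
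$$\mathrm{ssink}(A)\le\mathrm{bethe}(A)\le\mathrm{perm}(A)\le\min\{2^{N/2}\mathrm{bethe}(A),\ \mathrm{sink}(A)\}.$$

We use Stirling's bounds $\sqrt{2\pi n}\,(n/e)^n\le n!\le e\sqrt n\,(n/e)^n$ for $n\ge1$.

A *scaling* of $A$ is a matrix $LAR$, where $L$ and $R$ are positive diagonal matrices. Scaling multiplies the permanent and its three approximations by the same factor.

**Lemma 2.3.** *Suppose $\mathrm{perm}(A)>0$. Obtain $A^\circ$ from $A$ by zeroing the entries that occur in no positive term of the permanent. Then $A^\circ$ has a unique doubly stochastic scaling $Q$. The matrix $Q$ is a limit of scalings of $A$, and $\mathrm{perm}(A)/\mathrm{ssink}(A)=e^N\mathrm{perm}(Q)$.*

*Proof.* Existence and uniqueness are the Sinkhorn–Knopp theorem [SK67]. After permuting rows and columns, $A$ is block upper triangular and $A^\circ$ is its block diagonal part. Multiply the $i$th block row by $t^i$ and the $i$th block column by $t^{-i}$. As $t\to\infty$, these scalings converge to $A^\circ$.

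By Birkhoff's theorem, a doubly stochastic matrix supported in $A$ is supported in $A^\circ$. Hence $A$ and $A^\circ$ have the same permanent and the same Sinkhorn permanent. Finally, $\mathrm{sink}(Q)=1$ by non-negativity of the KL divergence. ∎

**Lemma 2.4.** *If $A$ has at most $j$ distinct columns, then $\mathrm{bethe}(A)\le e^j\,\mathrm{ssink}(A)$.*

*Proof.* By concavity, some Bethe maximizer $Q$ is invariant under permuting equal columns of $A$. If a column of $A$ has multiplicity $t$, the corresponding entries of $Q$ are at most $1/t$. Thus $\sum Q_{xy}^2\le j$, and $V(Q)\le-\sum Q_{xy}(1-Q_{xy})\le -N+j$. ∎

### 2.1 Hereditary classes and dominance rank

**Definition 2.5 (Hereditary class).** A matrix $B$ is *drawn from* $A$ if $B_{ij}=A_{x_iy_j}$ for some sequences of rows $x_i$ and columns $y_j$, with repetition allowed. A class $\mathcal C$ of non-negative matrices is *hereditary* if it contains a non-zero matrix and contains every matrix drawn from one of its members. Its worst-case ratios are
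$$\Gamma^{\mathrm B}_N(\mathcal C)=\sup_A\frac{\mathrm{perm}(A)}{\mathrm{bethe}(A)},\qquad \Gamma^{\mathrm S}_N(\mathcal C)=\sup_A\frac{\mathrm{perm}(A)}{\mathrm{ssink}(A)},$$
where $A$ ranges over the $N\times N$ members with positive permanent.

By Lemma 2.2, $\Gamma^{\mathrm B}_N\le\Gamma^{\mathrm S}_N\le e^N$.

**Definition 2.6 (Dominance rank).** Let $0<\epsilon\le1$. A square matrix is *$\epsilon$-dominant* if it has a scaling $B$ with
$$\sum_{j\ne i}B_{ij}<\epsilon B_{ii}\quad\text{for all }i.$$
Let $m_A(\epsilon)$ be the largest order of an $\epsilon$-dominant matrix drawn from $A$. The *dominance rank* of $A$ is $d(A)=m_A(1)$. For a class, let
$$m_{\mathcal C}(\epsilon)=\sup_{A\in\mathcal C}m_A(\epsilon),\qquad d(\mathcal C)=m_{\mathcal C}(1),\qquad r(\mathcal C)=\inf_{\epsilon}m_{\mathcal C}(\epsilon).$$

For a hereditary class, $r(\mathcal C)$ is equivalently the supremum of those $r$ for which the identity matrix $I_r$ is a limit of scalings of members. We use three elementary facts.

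- **(D1)** An $\epsilon$-dominant matrix is non-singular, so it repeats no row or column. In particular $d(A)\le\mathrm{rank}(A)$. Its principal submatrices are also $\epsilon$-dominant.
- **(D2)** The value $m_A(\epsilon)$ is non-decreasing in $\epsilon$. An upper bound on it is preserved under drawing, scaling and taking limits. The last assertion holds because the defining inequalities are strict.
- **(D3)** If $B$ is $\epsilon$-dominant, then $B_{ij}B_{ji}<\epsilon^2B_{ii}B_{jj}$ for all $i\ne j$.

## 3 Results

Our first theorem bounds the approximation ratio of a matrix in terms of its dominant submatrices.

**Theorem 3.1 (Upper bound from dominance).** *Let $A$ be an $N\times N$ non-negative matrix with positive permanent, and let $k$ be an integer with $d(A)\le k\le N$. Then*
$$\log\frac{\mathrm{perm}(A)}{\mathrm{ssink}(A)}\le O(k)+\frac12\sum_{n=k+1}^N\frac{m_A\big((k/n)^{1/126}\big)}{n}.\tag{1}$$
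*In particular, both approximation ratios are at most $(CN/k)^{k/2}$ for an absolute constant $C$.*

The second theorem is a lower bound that holds inside every hereditary class. It requires no zero entries and no symmetry.

**Theorem 3.2 (Lower bound from dominance).** *Let $\mathcal C$ be hereditary, let $0<\epsilon\le1$, and let $j$ be an integer with $1\le j\le\min\{m_{\mathcal C}(\epsilon),N\}$. Then*
$$\Gamma^{\mathrm B}_N(\mathcal C)\ge\Big(10^{-5}\min\{1/\epsilon,\ N/j\}\Big)^{j/2}.$$

Theorem 3.1 allows dominance rank to replace non-negative rank in the bound of [ACSS20]. Theorem 3.2 implies that no hereditary parameter does better by more than a constant factor.

**Theorem 3.3 (Optimality of dominance rank).** *Let $\kappa$ assign a number $\kappa(A)\ge1$ to every non-negative matrix, with $\kappa(B)\le\kappa(A)$ whenever $B$ is drawn from $A$. Suppose that, for all $N$ and all $N\times N$ non-negative matrices $A$,*
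$$\mathrm{perm}(A)\le\exp\Big(C_0\,\kappa(A)\log\big(e+N/\kappa(A)\big)\Big)\,\mathrm{bethe}(A).$$
*Then $d(A)\le C_1\kappa(A)$ for every $A$, where $C_1$ depends only on $C_0$. The same holds with $\mathrm{ssink}$ in place of $\mathrm{bethe}$.*

The two bounds also determine all possible growth rates.

**Theorem 3.4 (Dichotomy).** *Let $\mathcal C$ be hereditary and let $r=r(\mathcal C)$.*

1. *If $r<\infty$, then $\Gamma^{\mathrm B}_N(\mathcal C)$ and $\Gamma^{\mathrm S}_N(\mathcal C)$ are both $\Theta(N^{r/2})$, with constants depending on $\mathcal C$.*
2. *If $r=\infty$, then $2^{\lfloor N/2\rfloor}\le\Gamma^{\mathrm B}_N(\mathcal C)\le2^{N/2}$ and $\Gamma^{\mathrm S}_N(\mathcal C)=e^N$ for all $N$.*

In applications the class often varies with $N$, so estimates with absolute constants are needed. Define
$$\lambda_N(\mathcal C)=\sup\Big\{j\log\big(e\min\{1/\epsilon,N/j\}\big)\ :\ 0<\epsilon\le1,\ \ j\in\mathbb Z,\ \ 1\le j\le\min\{m_{\mathcal C}(\epsilon),N\}\Big\}.$$
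This measures the strongest obstruction given by a single dominant submatrix.

**Theorem 3.5 (Uniform estimate and its tightness).** *For every hereditary class $\mathcal C$ and every $N\ge3$,*
$$\Omega(\lambda_N(\mathcal C))\le\log\Gamma^{\mathrm B}_N(\mathcal C)\le\log\Gamma^{\mathrm S}_N(\mathcal C)\le O(\lambda_N(\mathcal C)\log\log N).$$
*For infinitely many $N$ there is a hereditary class with $\lambda_N=O(\log N)$ and $\log\Gamma^{\mathrm B}_N=\Omega(\log N\log\log N)$.*

We finish with some concrete families. A matrix has *positive semidefinite (psd) rank* at most $k$ if $A_{xy}=\mathrm{tr}(X_xY_y)$ for $k\times k$ Hermitian psd matrices $X_x,Y_y$. Its ordinary rank can be as large as $k^2$.

**Corollary 3.6 (Tight bounds for specific families).** *The following hold for both worst-case ratios.*

1. *For psd rank at most $k$, where $k\le N$, the ratio is $(\Theta(N/k))^{k/2}$.*
2. *Fix $k\ge1$, $L\ge1$ and $t>0$. Consider the matrices $A$ that satisfy $B_{xy}^t\le A_{xy}\le LB_{xy}^t$ for all $x,y$, for some non-negative $B$ of rank at most $k$. Their ratio is $\Theta_{k,L,t}(N^{k/2})$.*
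3. *For matrices drawn from a fixed non-zero matrix $K$, the ratio is $\Theta_K(N^{r/2})$. Here $r$ is the largest order of a triangular matrix with positive diagonal drawn from $K$.*
4. *Let $1\le a\le b$, with $b$ an integer, and let $N\ge4ab$. For matrices $(p_x^{f_y})_{x,y}$ with $p_x\in[e^{-a},1]$ and $f_y\in\{0,\dots,b\}$, the logarithm of the ratio is $\Theta(\log N+\sqrt{ab\log N})$.*

Up to scaling, the matrices in part 4 are the profile probability matrices of [ACSS20], with a bound on the largest frequency rather than on the sample size. For $a=\Theta(\log N)$, the worst-case logarithmic error in this range is $\Theta(\sqrt b\log N)$, whereas counting distinct columns gives $O(b\log N)$.

### 3.1 Related work

**Permanent approximations:** The closest results are those of [ACSS20] and [Lav26]. Lavi proves that the balanced block diagonal matrix maximizes the permanent among stochastic matrices of rank at most $k$. Theorem 3.1 recovers the resulting approximation bound up to the constant $C$, under a weaker hypothesis. Lavi also proceeds by expanding along a row and rescaling. His row comes from Tverberg's theorem, which uses the rank, whereas ours comes from a spectral averaging argument.

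Dong and Jain [DJ26a] give optimal bounds for the Bethe permanent in terms of girth, which is not preserved by repeating rows and columns. Other deterministic algorithms now outperform the Bethe permanent on general matrices [Ana26, DJ26b, KLM26]. Our lower bounds concern the Bethe and Sinkhorn approximations, and do not apply to arbitrary algorithms.

**Spectral estimates:** McCullagh [McC14] gave a determinantal approximation for permanents of doubly stochastic matrices with moderate entries. Positive block matrices are studied in [OS26, WV26]. Any fixed positive block pattern has $r=1$.

Han and Niles-Weed [HNW24] and Liang and Han [LH25] bound permanents of psd doubly stochastic matrices that arise from permutation mixtures. Liang and Han use a higher-order Cheeger inequality to obtain a sum over scales of the same kind as (1), with an unspecified constant in the exponent. They also prove a spectral lower bound for the supremum over all dimensions. The square-root rate in Corollary 3.6(4) parallels their rates for Gaussian and Poisson mixtures. Our bounds apply to arbitrary non-negative matrices, hold at each $N$, and have the sharp factor $1/2$.

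**Ranks and diagonal dominance:** Scaled diagonal dominance is the certificate of non-singularity in the Camion–Hoffman theorem [CH66], which underlies the phaseless rank of Goucha and Gouveia [GG21]. The parameter $r(\mathcal C)$ is an analogue of tropical rank [DSS05]. The trace bound used for psd rank is due to Lee, Wei and de Wolf [LWdW17]. In Lemma 4.2 we use the isotropy of spectral embeddings in the manner of Lee, Oveis Gharan and Trevisan [LOT14]. The cancellation in Lemma 4.3 is a truncated form of Foster's identity for effective resistances [Fos49].

## 4 The Sinkhorn permanent for matrices of low dominance rank

Here we prove Theorem 3.1. Section 4.1 gives two ways to find dominant submatrices. Section 4.2 bounds the loss in one expansion of the permanent, and Section 4.3 sums these losses.

### 4.1 Finding dominant submatrices

**Lemma 4.1.** *If $Q$ is row stochastic and $0<\epsilon\le1$, then $m_Q(\epsilon)\ge\frac\epsilon4\sum_y\max_xQ_{xy}$. Consequently:*

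*(a) every doubly stochastic $Q$ satisfies $\|Q\|_F^2\le4d(Q)$;*

*(b) every non-negative $A$ satisfies $m_A(\epsilon)\ge\epsilon\, d(A)/8$.*

*Proof.* Let $\mu_y=\max_xQ_{xy}$, attained at row $x(y)$. Ignore zero columns, and sample each column $y$ independently with probability $\epsilon\mu_y/2$. Put
$$Z_y=\sum_{y'\ne y\text{ sampled}}Q_{x(y),y'}/\mu_{y'}.$$
This variable is independent of whether $y$ is sampled, and its mean is at most $\epsilon/2$. Keep the sampled columns with $Z_y<\epsilon$. By Markov's inequality, their expected number is at least $\frac\epsilon4\sum_y\mu_y$. On the kept indices, the matrix $(Q_{x(y),y'}/\mu_{y'})_{y,y'}$ has unit diagonal and off-diagonal row sums below $\epsilon$. This proves the first claim.

For (a), note that $\sum_xQ_{xy}^2\le\mu_y$ and take $\epsilon=1$. For (b), take a $1$-dominant matrix of order $d(A)$ drawn from $A$. It has a row stochastic scaling whose diagonal entries exceed $1/2$, and we apply the first claim to that scaling. ∎

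When many singular values are close to $1$, we can avoid losing a constant factor.

**Lemma 4.2.** *Let $0<\epsilon\le1/2$ and $\tau=10^{-7}\epsilon^6$. If a doubly stochastic matrix $Q$ has $k$ singular values that are at least $1-\tau$, then $m_Q(\epsilon)\ge(1-\epsilon)k$.*

*Proof.* Let $f_x,g_y\in\mathbb R^k$ collect the coordinates of the corresponding left and right singular vectors. Then
$$\sum_xf_xf_x^\top=\sum_yg_yg_y^\top=I_k,\qquad\sum_{x,y}Q_{xy}\|f_x-g_y\|^2\le2k\tau.\tag{2}$$
Set $\delta=\sqrt{\epsilon/20}<1/4$ and $\eta=\epsilon^4/640$. Call a pair $(x,y)$ *close* if $\|f_x-g_y\|<\delta\|f_x\|$, and *far* otherwise. A row is *good* if its mass on far pairs is at most $\eta$. A column is *good* if at least half of its mass lies in good rows close to it. The *weight* of column $y$ is $\|g_y\|^2$, so the total weight is $k$.

**Step 1: Bad columns have little weight.** On a far pair, $\|f_x\|\le\|f_x-g_y\|/\delta$ and $\|g_y\|\le2\|f_x-g_y\|/\delta$. By (2),
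$$\sum_{x\text{ bad}}\|f_x\|^2\le\frac{2k\tau}{\delta^2\eta},\qquad\sum_{(x,y)\text{ far}}Q_{xy}\|g_y\|^2\le\frac{8k\tau}{\delta^2}.$$
On a close pair, $\|g_y\|^2\le2\|f_x\|^2$. More than half of the mass of a bad column lies on far pairs or in bad rows. Therefore
$$\sum_{y\text{ bad}}\|g_y\|^2\le2\left(\frac{8k\tau}{\delta^2}+\frac{4k\tau}{\delta^2\eta}\right)\le\frac{24k\tau}{\delta^2\eta}\le\frac{\epsilon k}8.$$

**Step 2: Good columns have a large entry.** Let $y$ be good. Some row is close to it, so $g_y\ne0$. Every row $x$ close to $y$ satisfies $\|f_x-g_y\|\le\|g_y\|/3$, and hence $\langle f_x,g_y/\|g_y\|\rangle\ge\frac23\|g_y\|$. By (2), there are at most $9/(4\|g_y\|^2)$ such rows. Thus some good row $x(y)$ close to $y$ satisfies
$$Q_{x(y),y}\ge\|g_y\|^2/5.$$

**Step 3: Sampling.** Say that two columns *conflict* if some row is close to both. In particular, a good column conflicts with itself. The vectors of conflicting columns make an angle of at most $2\arcsin\delta$, whose cosine is $1-2\delta^2$. By (2), the columns in conflict with a given column have total weight at most $(1-2\delta^2)^{-2}\le1+\epsilon/4$.

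Let $s=\lceil(1-\epsilon/2)k\rceil\le k$. Choose $y_1,\dots,y_s$ in order. Each is sampled proportionally to weight among the good columns that conflict with no earlier choice. The available weight is always at least
$$k-\epsilon k/8-(1-\epsilon/2)(1+\epsilon/4)k\ \ge\ \epsilon k/8=:Z.$$
Hence $\Pr(y_i=y,\,y_j=y')\le\|g_y\|^2\|g_{y'}\|^2/Z^2$ for $i\ne j$.

Define $B_{ij}=Q_{x(y_i),y_j}/\|g_{y_j}\|^2$. Its diagonal entries are at least $1/5$. For $i\ne j$ the pair $(x(y_i),y_j)$ is far, since $y_i$ and $y_j$ do not conflict. As the rows $x(y)$ are good,
$$\mathbb E B_{ij}\le\frac1{Z^2}\sum_{y\text{ good}}\|g_y\|^2\sum_{y':\,(x(y),y')\text{ far}}Q_{x(y),y'}\le\frac{k\eta}{Z^2}.$$
So for some outcome the off-diagonal entries sum to at most $k^3\eta/Z^2=\epsilon^2k/10$. At most $\epsilon k/2$ rows then have off-diagonal sum at least $\epsilon/5$. Deleting these indices leaves an $\epsilon$-dominant matrix of order at least $(1-\epsilon)k$. ∎

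### 4.2 Expanding along one row or column

Let $Q$ be an $n\times n$ doubly stochastic matrix with singular values $\sigma_1,\dots,\sigma_n$. We call its $2n$ rows and columns *lines*. The matrix
$$M=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}$$
is indexed by lines. It is symmetric and stochastic, and its eigenvalues are $\pm\sigma_i$.

For a row $x$ and a column $y$, let $Q^{xy}$ be the matrix obtained by deleting both, and put $\xi_{xy}=\xi_{yx}=e\cdot\mathrm{sink}(Q^{xy})$. Sums weighted by $M_{uv}$ involve only row–column pairs.

**Lemma 4.3.** *Let $T\ge2$ be an integer, let $\rho\le T^{-18}$, and suppose $\|Q\|_F^2\le\rho n$. Then some line $u$ satisfies*
$$\sum_vM_{uv}\xi_{uv}\le1+\frac1{2n}\sum_i\sigma_i^{2T}+O(\rho/T).$$

*Proof.* We bound each $\xi_{xy}$ by a dual solution and then average over $u$.

**Step 1: A dual bound.** Fix a row $x$ and a column $y$, and let $w=e_x-e_y\in\mathbb R^{2n}$. For any $\varphi\in\mathbb R^{2n}$, write $z_{ij}=\varphi_i-\varphi_j$ for rows $i$ and columns $j$. Let $P$ be doubly stochastic on the remaining rows and columns. The inequality $\log t\le t-1$ gives
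$$U(Q^{xy},P)\le\sum_{i\ne x,\,j\ne y}Q_{ij}e^{z_{ij}}-(n-1)-\sum_{i\ne x}\varphi_i+\sum_{j\ne y}\varphi_j.$$
Substitute $e^z=1+z+\psi(z)$, where $\psi\ge0$. The matrix $Q^{xy}$ has total mass $n-2+Q_{xy}$, row sums $1-Q_{iy}$ and column sums $1-Q_{xj}$. We obtain
$$\log\xi_{xy}\le Q_{xy}(1+z_{xy})+w^\top M\varphi+\sum_{i,j}Q_{ij}\psi(z_{ij}).\tag{3}$$
Note also that $\sum_{i,j}Q_{ij}z_{ij}^2=\varphi^\top(I-M)\varphi$.

**Step 2: Choosing the dual solution.** Define the polynomials
$$R(t)=\frac{t^T(1+t)}2,\qquad q(t)=1+t+\dots+t^{T-2}+\frac{t^{T-1}}2,$$
$$g(t)=\frac{t-R(t)^2}{1-t}=t+t^2+\dots+t^{2T-1}+\frac34t^{2T}+\frac14t^{2T+1}.$$
They satisfy $(1-t)\,t\,q(t)=t-R(t)$, and consequently
$$t+2t^2q(t)-(1-t)t^2q(t)^2=g(t).$$
Let $G=g(M)$, write $G_u=G_{uu}$, and take $\varphi=-q(M)Mw$. Since $Q_{xy}=-\frac12w^\top Mw$, the last identity gives
$$h:=Q_{xy}+w^\top M\varphi+\tfrac12\varphi^\top(I-M)\varphi=-\tfrac12w^\top Gw=G_{xy}-\tfrac12(G_x+G_y).\tag{4}$$

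We record three properties of $G$. First, $G\ge M$ entrywise. Second, let $s_u=(M^2)_{uu}=\sum_vM_{uv}^2$. Odd powers of $M$ have zero diagonal, and $0\preceq M^{2i}\preceq M^2$ for $i\ge1$. Hence
$$s_u\le G_u\le Ts_u,\qquad\sum_uG_u\le2T\rho n.\tag{5}$$
Third, $(I-M)G=M-R(M)^2$, so
$$\sum_vM_{uv}G_{uv}=G_u+(R(M)^2)_{uu}.\tag{6}$$

**Step 3: Bounding the error.** Put $\theta=T^4\rho\le T^{-14}$, and define
$$S=\{u:G_u\le T^2\rho\},\qquad H=\{u:G_u>\theta\}.$$
These sets are disjoint. By (5), $|S|\ge2n(1-1/T)$ and $|H|\le2n/T^3$.

Suppose $x,y\notin H$. The vectors $Me_x$ and $Me_y$ have disjoint supports, so $\|Mw\|_2^2\le2\theta$ and $\|Mw\|_\infty\le\sqrt\theta$. The coefficients of $q$ are non-negative and sum to at most $T$. Also $0\le(1-t)q(t)\le2$ on $[-1,1]$. It follows that
$$|z_{ij}|\le2T\sqrt\theta\le\tfrac1{32},\qquad|w^\top M\varphi|\le2T\theta,\qquad\varphi^\top(I-M)\varphi\le4T\theta.$$
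For $|z|\le1$ we have $\psi(z)\le z^2/2+|z|^3/4$. Thus (3) and (4) give
$$\log\xi_{xy}\le h':=h+2T\sqrt\theta\,Q_{xy}+2T^2\theta^{3/2}.$$
Here $Q_{xy}\le\sqrt\theta$ and $|h'|\le2Q_{xy}+5T\theta\le1$. Using $e^{h'}\le1+h'+h'^2$, we get
$$\xi_{xy}\le1+G_{xy}-\tfrac12(G_x+G_y)+O\big(T\sqrt\theta\,Q_{xy}+T^2\theta^{3/2}\big).\tag{7}$$

If exactly one of $x,y$ lies in $H$, we use $\varphi=0$ in (3) instead. We still have $Q_{xy}\le\sqrt\theta$, so
$$\xi_{xy}\le e^{Q_{xy}}\le1+G_{xy}+\sqrt\theta\,Q_{xy}.\tag{8}$$

**Step 4: Averaging.** Fix $u\in S$, and sum (7) and (8) with weights $M_{uv}$. Since $s_u\le\theta$, the error terms total $O(T^2\theta^{3/2})=O(T^8\rho^{3/2})=O(\rho/T)$. By (6),
$$\sum_vM_{uv}\xi_{uv}\le1+(R(M)^2)_{uu}+\frac12\sum_{v\notin H}M_{uv}(G_u-G_v)+G_u\sum_{v\in H}M_{uv}+O(\rho/T).$$
Now sum over $u\in S$, and consider the three middle terms.

- The first contributes at most $\mathrm{tr}\,R(M)^2=\sum_i\sigma_i^{2T}(1+\sigma_i^2)/2\le\sum_i\sigma_i^{2T}$.
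- The second contributes at most zero. Pairs with $v\in S$ cancel by symmetry, and $G_v>G_u$ when $v\notin S$.
- The third contributes at most $T^2\rho|H|\le2n\rho/T$.

Finally, $1/|S|\le(1+2/T)/(2n)$ and $\sum_i\sigma_i^{2T}\le\rho n$. So the average over $S$ satisfies the claimed bound, and hence some $u\in S$ does. ∎

### 4.3 Summing the losses

*Proof of Theorem 3.1.* Let $\mathcal F$ be the class of all non-negative matrices $B$ with $m_B(\epsilon)\le m_A(\epsilon)$ for every $\epsilon$. By (D2), it is hereditary and closed under scalings and limits. Put $\gamma_n=\Gamma^{\mathrm S}_n(\mathcal F)$. By Lemma 2.3, $\gamma_n$ is the supremum of $e^n\mathrm{perm}(Q)$ over the $n\times n$ doubly stochastic matrices $Q\in\mathcal F$.

For such a $Q$, every minor satisfies $\mathrm{perm}(Q^{xy})\le\gamma_{n-1}e^{-(n-1)}\mathrm{sink}(Q^{xy})$. Expanding along any line $u$ therefore gives
$$e^n\mathrm{perm}(Q)\le\gamma_{n-1}\sum_vM_{uv}\xi_{uv}.\tag{9}$$

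For $n\le2^{126}k$ we use $\log\gamma_n\le n=O(k)$. For larger $n$, set
$$\epsilon=(k/n)^{1/126}\le\tfrac12,\qquad\rho=4k/n,\qquad T=\lfloor\rho^{-1/18}\rfloor\ge\epsilon^{-7}/2,\qquad\tau=10^{-7}\epsilon^6.$$
Lemma 4.1(a) gives $\sum_i\sigma_i^2\le4k=\rho n$. By Lemma 4.2, at most $m_A(\epsilon)/(1-\epsilon)\le m_A(\epsilon)+2\epsilon k$ singular values are at least $1-\tau$. Each of the others satisfies
$$\sigma_i^{2T}\le\sigma_i^2e^{-\tau T}\le\sigma_i^2/(\tau T)=O(\epsilon\sigma_i^2).$$
Thus $\sum_i\sigma_i^{2T}\le m_A(\epsilon)+O(\epsilon k)$. Lemma 4.3 and (9) now yield
$$\log\gamma_n\le\log\gamma_{n-1}+\frac{m_A(\epsilon)}{2n}+O\big((k/n)^{1+1/126}\big).$$
The error terms sum to $O(k)$ over all $n>k$, which proves (1). The final assertion follows from $m_A(\epsilon)\le k$ and Lemma 2.2. ∎

## 5 Lower bound for every hereditary class

To prove Theorem 3.2, we first bound the permanent of a block matrix in terms of its mass outside the diagonal blocks.

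**Lemma 5.1.** *Let $W$ be a non-negative square matrix with positive diagonal. Suppose that row $i$ and column $i$ both sum to a positive integer $n_i$. Put $f_i=n_i-W_{ii}$ and $N=\sum_in_i$. Let $Q$ be the block matrix whose $(i,l)$ block has size $n_i\times n_l$ and all entries equal to $W_{il}/(n_in_l)$. Then*
$$e^N\mathrm{perm}(Q)\ge\prod_i\frac{\sqrt{2\pi n_i}}{50\sqrt{1+f_i}}.$$

*Proof.* Consider boxes holding $t_i\ge1$ balls, and move every ball independently from box $i$ to box $l$ with probability $p_{il}$. Let $Z$ be the matrix whose $(i,l)$ block has size $t_i\times t_l$ and entries $p_{il}/t_l$. If each ball arriving in box $l$ chooses one of $t_l$ slots uniformly, then $\mathrm{perm}(Z)$ is the probability that all slots are filled. Hence
$$\Pr(\text{every box }i\text{ ends with }t_i\text{ balls})=\mathrm{perm}(Z)\prod_i\frac{t_i^{t_i}}{t_i!}.\tag{10}$$
Take $t_i=n_i$ and $p_{il}=W_{il}/n_i$, so that $Z=Q$, and call this event $E$. By Stirling's bounds, it suffices to prove
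$$\Pr(E)\ge\prod_i\frac1{50\sqrt{1+f_i}}.$$

We generate the same moves in two stages. Let $a_i=\min\{n_i,16(1+f_i)\}>f_i$. Each ball in box $i$ becomes *active* with probability $a_i/n_i$, and inactive balls stay. An active ball moves to box $l\ne i$ with probability $W_{il}/a_i$, and stays with probability $1-f_i/a_i$.

Condition on the numbers $t_i$ of active balls, and suppose $t_i>f_i$ for all $i$. Then (10), applied to the active balls, gives $\Pr(E\mid t)$ in terms of a new matrix $Z$. Let $W'$ agree with $W$ off the diagonal, and let $W'_{ii}=t_i-f_i$. The block matrix $P$ with entries $W'_{il}/(t_it_l)$ is doubly stochastic, and direct substitution gives
$$U(Z,P)=-\sum_it_i\,\mathrm{kl}\!\left(\frac{f_i}{t_i}\,\Big\|\,\frac{f_i}{a_i}\right).$$
Here $\mathrm{kl}$ is the binary KL divergence, and terms with $f_i=0$ vanish. We use $\mathrm{perm}(Z)\ge\mathrm{ssink}(Z)$, Stirling's bounds, and $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$ to obtain
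$$\Pr(E\mid t)\ge\prod_i\frac1{e\sqrt{t_i}}\exp\left(-\frac{f_i(t_i-a_i)^2}{t_i(a_i-f_i)}\right).\tag{11}$$

If $a_i=n_i$, then $t_i=a_i$ and the $i$th exponent is zero. Otherwise $a_i=16(1+f_i)$, and Chebyshev's inequality gives $|t_i-a_i|\le2\sqrt{a_i}\le a_i/2$ with probability at least $3/4$. On that event $t_i>f_i$, and the $i$th exponent is at least $-8/15$. In both cases $t_i\le24(1+f_i)$. Since the $t_i$ are independent, averaging (11) gives
$$\Pr(E)\ge\prod_i\frac{3}{4e^2\sqrt{24(1+f_i)}}\ge\prod_i\frac1{50\sqrt{1+f_i}}.\qquad∎$$

*Proof of Theorem 3.2.* Let $B$ be a scaling of a $j\times j$ member of $\mathcal C$, with unit diagonal and off-diagonal row sums below $\epsilon$. Choose integers $n_i\in\{\lfloor N/j\rfloor,\lceil N/j\rceil\}$ that sum to $N$. Form $A$ by repeating row $i$ and column $i$ of $B$ exactly $n_i$ times. Then $A$ has positive permanent and is a scaling of a member of $\mathcal C$.

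Let $Q$ be given by Lemma 2.3. By uniqueness it is constant on each block, so it has the form in Lemma 5.1 for some $W$. The diagonal blocks of $A^\circ$ are all ones, so the scaling factors are constant within each group of rows or columns. Thus $W_{il}=\alpha_iB^\circ_{il}\beta_l$, where $\alpha_i,\beta_l>0$, $B^\circ\le B$ and $B^\circ_{ii}=1$.

Row $i$ and column $i$ of $W$ have equal sums, so $\sum_{i\ne l}W_{il}\log(\beta_i/\beta_l)=0$. Using $1+\log t\le t$, we get
$$\sum_if_i=\sum_{i\ne l}W_{il}\le\sum_{i\ne l}W_{il}\frac{\beta_i}{\beta_l}=\sum_iW_{ii}\sum_{l\ne i}B^\circ_{il}\le\epsilon N.$$
By the AM–GM inequality, $\prod_i(1+f_i)\le(1+\epsilon N/j)^j$. Also $n_i\ge N/(2j)$. Lemmas 2.3, 2.4 and 5.1 now give
$$\frac{\mathrm{perm}(A)}{\mathrm{bethe}(A)}\ge e^{-j}\left(\frac{\pi N/j}{2500(1+\epsilon N/j)}\right)^{j/2}\ge\Big(10^{-5}\min\{1/\epsilon,N/j\}\Big)^{j/2}.\qquad∎$$

## 6 Optimality, the dichotomy and examples

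### 6.1 Combining the two bounds

We start with the inequalities in Theorem 3.5.

**Lemma 6.1.** *Let $\mathcal C$ be hereditary. Then $\log\Gamma^{\mathrm B}_N=\Omega(\lambda_N)$ for $N\ge2$, and $\log\Gamma^{\mathrm S}_N=O(\lambda_N\log\log N)$ for $N\ge3$.*

*Proof.* Take $j$ and $\epsilon$ as in the definition of $\lambda_N$. Put $t=\min\{1/\epsilon,N/j\}$ and $t_0=10^{11}$. If $t\ge t_0$, Theorem 3.2 gives $\log\Gamma^{\mathrm B}_N\ge\frac j4\log(et)$.

If $t<t_0$, it suffices to show $\log\Gamma^{\mathrm B}_N=\Omega(j)$. Let $j'=\lfloor j/(8t_0)\rfloor$. Lemma 4.1(b) gives $m_{\mathcal C}(1/t_0)\ge j'$. When $j'\ge1$, the previous case applies to $j'$ and $1/t_0$. When $j'=0$, we have $j=O(1)$. The class contains a multiple of the all-ones matrix, whose Bethe ratio is at least $\sqrt{2\pi N}/e>1.3$ by Lemma 2.4. This proves the lower bound.

For the upper bound, let $k=d(\mathcal C)$. If $k\ge N$, then $\lambda_N\ge N\ge\log\Gamma^{\mathrm S}_N$. Otherwise $k\le\lambda_N$. For $k<n\le N$, put $\epsilon_n=(k/n)^{1/126}$ and $j=m_{\mathcal C}(\epsilon_n)\le k$. Then $N/j\ge n/k\ge1/\epsilon_n$, so $j\le\lambda_N/\log(e/\epsilon_n)$. Theorem 3.1 gives
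$$\log\Gamma^{\mathrm S}_N\le O(\lambda_N)+\sum_{n=k+1}^N\frac{\lambda_N}{n\left(1+\frac1{126}\log\frac nk\right)}=O(\lambda_N\log\log N).\qquad∎$$

*Proof of Theorem 3.3.* The hypothesis for $\mathrm{ssink}$ implies the one for $\mathrm{bethe}$, so we assume the latter. Let $d=d(A)$. The case $d\le1$ is trivial. Otherwise let $\mathcal C$ consist of the matrices drawn from $A$, and take $N=d$. Then $\lambda_N(\mathcal C)\ge d$. The function $s\mapsto s\log(e+d/s)$ is increasing, so Lemma 6.1 gives
$$\Omega(d)\le\log\Gamma^{\mathrm B}_d(\mathcal C)\le C_0\,\kappa(A)\log\big(e+d/\kappa(A)\big).$$
Thus $x=d/\kappa(A)$ satisfies $x=O(C_0\log(e+x))$, which bounds $x$ in terms of $C_0$. ∎

*Proof of Theorem 3.4.* Suppose $r<\infty$, and choose $\epsilon_0$ with $m_{\mathcal C}(\epsilon_0)=r$. By Lemma 4.1(b), $k=d(\mathcal C)\le8r/\epsilon_0$ is finite. For $N\ge k$, apply (1) with this $k$. Every numerator is at most $k$, and it is at most $r$ once $n\ge k\epsilon_0^{-126}$. Hence $\log\Gamma^{\mathrm S}_N\le\frac r2\log N+O_{\mathcal C}(1)$. In the other direction, Theorem 3.2 with $j=r$ and $\epsilon=1/N$ gives $\Gamma^{\mathrm B}_N\ge(10^{-5}N/r)^{r/2}$. The values $N<k$ affect only the constants.

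Suppose $r=\infty$. Then every matrix drawn from an identity matrix is a limit of scalings of members of $\mathcal C$. The function $(a,q)\mapsto a^q$, with $0^0=1$, is upper semicontinuous on $[0,\infty)\times[0,1]$. Since the doubly stochastic matrices form a compact set, $\mathrm{bethe}$ and $\mathrm{ssink}$ are upper semicontinuous too. So the ratios of any such limit with positive permanent are lower bounds for the class.

The identity $I_N$ has scaled Sinkhorn ratio $e^N$. The $2\times2$ all-ones matrix has permanent $2$ and Bethe permanent $1$. A direct sum of $\lfloor N/2\rfloor$ copies, with an extra $1\times1$ block if $N$ is odd, therefore has Bethe ratio $2^{\lfloor N/2\rfloor}$. Lemma 2.2 supplies the upper bounds. ∎

### 6.2 An example attaining the factor $\log\log N$

We complete the proof of Theorem 3.5 with a matrix in which $\ell$ different scales contribute equally to the error.

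Let $m=2^\ell$, $n=\lceil e^m\rceil$ and $N=mn$. Then $m=\Theta(\log N)$ and $\ell=\Theta(\log\log N)$. For distinct $u,v\in\{0,1\}^\ell$, let $a(u,v)\in\{1,\dots,\ell\}$ be the last coordinate in which they differ. Define an ultrametric $D$ and a matrix $K$ by
$$D(u,v)=2^{a(u,v)+1},\qquad D(u,u)=0,\qquad K_{uv}=e^{-D(u,v)}.$$
Let $\mathcal C$ consist of the matrices drawn from $K$.

**Lemma 6.2.** $\lambda_N(\mathcal C)=O(m)$.

*Proof.* Terms with $j=1$ are at most $\log(eN)=O(m)$. Suppose that rows $x_i$ and columns $y_i$ form an $e^{-s}$-dominant matrix of order $j\ge2$. By (D3) and the triangle inequality, for $i\ne l$,
$$2s<D(x_i,y_l)-D(x_l,y_l)+D(x_l,y_i)-D(x_i,y_i)\le2D(x_i,x_l).$$
Let $a$ be the minimum of $a(x_i,x_l)$ over $i\ne l$. Then $s<2^{a+1}$. The $x_i$ have distinct restrictions to the coordinates $a,\dots,\ell$, so $j\le2^{\ell-a+1}$. Hence $j(1+s)\le5m$. ∎

**Lemma 6.3.** $\log\Gamma^{\mathrm B}_N(\mathcal C)\ge\ell m/4-O(m)$.

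*Proof.* All rows of $K$ have the same sum. Divide by it to get a symmetric doubly stochastic matrix $P\le K$, and put $L=I-P\succeq0$. For $0\le a\le\ell$ and every $u$,
$$\sum_{v:\,a(u,v)>a}P_{uv}\le\sum_{b>a}2^{b-1}e^{-2^{b+1}}\le\tfrac14e^{-2^a}.$$
If $\theta_u$ depends only on the coordinates of $u$ after $a$, it follows that
$$\theta^\top L\theta=\tfrac12\sum_{u,v}P_{uv}(\theta_u-\theta_v)^2\le\tfrac12e^{-2^a}\|\theta\|^2.$$
So $L$ has at least $2^{\ell-a}$ eigenvalues that are at most $\frac12e^{-2^a}$. Order the eigenvalues increasingly, and apply this bound to the indices in $(2^{\ell-a-1},2^{\ell-a}]$ for each $0\le a<\ell$. The first eigenvalue is zero. Since $1/n\le e^{-m}$, we obtain
$$\det(I/n+8L)\le5^me^{-\ell m/2}.\tag{12}$$
The case $a=0$ also gives $L\preceq I/2$. Hence $P\succ0$, $\det P\le1$ and $P^{-1}\preceq I+2L$.

Repeat every row and column of $P$ exactly $n$ times and divide by $n$. The result $Q$ is a doubly stochastic scaling of a member of $\mathcal C$. Let $\zeta$ be a circular complex Gaussian vector with covariance $P$. Wick's formula, which is also used for this purpose in [HNW24], states that $\mathrm{perm}(Q)=n^{-N}\,\mathbb E\prod_u|\zeta_u|^{2n}$.

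The density of $\zeta$ is at least $\pi^{-m}\exp(-\|\zeta\|^2-2\zeta^*L\zeta)$. Passing to polar coordinates gives
$$\mathrm{perm}(Q)\ge(n!/n^n)^m\,\mathbb E\exp(-2z^*Lz),\qquad z_u=R_ue^{\mathrm i\theta_u}.$$
Here the $R_u^2$ have the Gamma distribution with shape $n+1$ and scale $1$, the $\theta_u$ are uniform on $[-\pi,\pi]$, and all these variables are independent.

We have $(\mathbb ER_u)^2\le n+1$ and $\mathrm{Var}(R_u)\le\mathrm{Var}(R_u^2)/(n+1)=1$. Also $|e^{\mathrm i\theta_u}-e^{\mathrm i\theta_v}|\le|\theta_u-\theta_v|$. Therefore
$$\mathbb E[z^*Lz\mid\theta]\le(n+1)\theta^\top L\theta+\mathrm{tr}\,L\le2n\,\theta^\top L\theta+m/2.$$
By Jensen's inequality, and since $e^{-\|\theta\|^2/2}\le1$,
$$\mathbb E\exp(-2z^*Lz)\ge\frac{e^{-m}}{(2\pi)^m}\int_{[-\pi,\pi]^m}\exp\left(-\tfrac12\theta^\top(I+8nL)\theta\right)d\theta.$$

Šidák's inequality [Šid67] states that a centered Gaussian vector $X$ satisfies $\Pr(|X_u|\le\pi\text{ for all }u)\ge\prod_u\Pr(|X_u|\le\pi)$. For the covariance $(I+8nL)^{-1}\preceq I$, this product is at least $2^{-m}$. So the integral is at least $2^{-m}(2\pi)^{m/2}\det(I+8nL)^{-1/2}$. Stirling's bounds and (12) now give
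$$e^N\mathrm{perm}(Q)\ge(2e)^{-m}\det(I/n+8L)^{-1/2}\ge e^{\ell m/4-O(m)}.$$
The matrix $Q$ has $m$ distinct columns, so Lemmas 2.3 and 2.4 finish the proof. ∎

Lemmas 6.1, 6.2 and 6.3 together prove Theorem 3.5.

### 6.3 Specific families

*Proof of Corollary 3.6.* Each of the four families is hereditary.

**Part 1.** The family contains $I_k$, so Theorem 3.2 gives the lower bound. For the upper bound, consider an $\epsilon$-dominant matrix of psd rank at most $k$. It has a row stochastic scaling $B_{il}=\mathrm{tr}(X_iY_l)$ with $B_{ii}>1/(1+\epsilon)$. Following [LWdW17], restrict to the range of $\sum_lY_l$ and change basis so that this sum is the identity. Then $\mathrm{tr}\,X_i=1$, so $\sum_iB_{ii}\le\sum_i\mathrm{tr}\,Y_i\le k$. Hence $m_{\mathcal C}(\epsilon)\le(1+\epsilon)k$.

If $2k\le N$, then (1) with $2k$ in place of $k$ bounds the logarithm of the ratio by $\frac k2\log(N/k)+O(k)$. Otherwise the bound $e^N$ suffices.

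**Part 2.** The family contains $I_k$, so $r(\mathcal C)\ge k$. Suppose that scalings of members converge to $I_j$. The same scalings of the matrices $(B_{xy}^t)$ have off-diagonal entries tending to zero and diagonal entries bounded away from zero. Taking entrywise $t$th roots gives scalings of the matrices $B$ that are eventually strictly diagonally dominant. Thus $j\le k$, and Theorem 3.4 applies with $r=k$.

**Part 3.** A triangular matrix with positive diagonal has scalings that converge to the identity, by Lemma 2.3. Conversely, only finitely many matrices of order $r(\mathcal C)$ are drawn from $K$. So one of them, say $B$, is $\epsilon$-dominant for every $\epsilon$. The product of $B_{il}/B_{ii}$ along a directed cycle of off-diagonal positions is invariant under scaling, and must therefore be zero. Thus the off-diagonal support of $B$ is acyclic, and reordering the indices makes $B$ triangular. Theorem 3.4 gives the claim.

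**Part 4.** Consider an $e^{-s}$-dominant member of order $j$, with $s>0$. By (D3),
$$(\log p_i-\log p_l)(f_i-f_l)>2s\quad\text{for }i\ne l.$$
Sort the indices by $p_i$ and apply the Cauchy–Schwarz inequality to consecutive differences. This gives $(j-1)\sqrt{2s}\le\sqrt{ab}$. Hence $m_{\mathcal C}(e^{-s})\le1+\sqrt{ab/(2s)}$, and $d(\mathcal C)=O(\sqrt{ab})$ by Lemma 4.1(b). Now apply (1) with $k=d(A)$, and use
$$\sum_{n=k+1}^N\frac1{n\sqrt{\log(n/k)}}\le2\sqrt{\log N}.$$
This proves the upper bound.

For the lower bound, taking $j=1$ gives $\lambda_N\ge\log N$. Let $j=\lfloor\sqrt{ab/(8\log N)}\rfloor$. If $j=0$, there is nothing more to prove. Otherwise $1\le j\le\min\{b,\sqrt N\}$. For $1\le i\le j$, set $\log p_i=-a+ia/j$ and $f_i=i\lfloor b/j\rfloor$. The resulting matrix is a scaling of $(e^{-c(i-l)^2/2})_{i,l}$, where
$$c=\frac aj\Big\lfloor\frac bj\Big\rfloor\ge\frac{ab}{2j^2}\ge4\log N.$$
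Its off-diagonal row sums are at most $2\sum_{i\ge1}N^{-2i^2}<1/N$. Thus $\lambda_N\ge j\log(N/j)\ge\frac j2\log N$, and Lemma 6.1 completes the proof. ∎
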